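\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\var}{var}

\title{A Short Convergence Proof for Orthogonal-Space\\ Variational Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The orthogonal-space gradient flow (O-Gradient) of Zhang, Liu and Tong samples a density under an equality constraint $g(x)=0$ without projection steps. The obstacle in its analysis is that the KL divergence to the target blows up as the particles approach the constraint. We show that O-Gradient is an ordinary KL descent flow once the target is multiplied by an explicit function of $g$. The convergence theorem of Zhang, Liu and Tong, with its $O(\log T/T)$ bound on the orthogonal-space Fisher divergence, then follows by comparing the two endpoints of a trajectory. The proof covers the Langevin and SVGD versions together and needs one hypothesis fewer. When $g$ has a bounded density under the target, Jensen's inequality removes the logarithm and extends the result to the linear drift used in practice.
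\end{abstract}

\section{Introduction}

Many inference problems ask for samples from a density $\pi$ on $\RR^d$ conditioned on a level set $\calG_0=\{x:g(x)=0\}$. For this task, Zhang, Liu and Tong~\cite{zlt} introduced O-Gradient. Its velocity has a normal part, which moves the constraint value $z=g(x)$ according to $\dot z=-\psi(z)$, and a tangential part, which runs Langevin dynamics or Stein variational gradient descent (SVGD) along the level sets of $g$. Their main theorem \cite[Section~5]{zlt} treats $\psi(z)=\alpha\sign(z)|z|^{1+\beta}$ with $\beta\in(0,1]$. It states that, by time $T$, the constraint violation is $O(T^{-1/\beta})$, the orthogonal-space Fisher divergence $F_\bot$ has dropped to $O(\log T/T)$, and Stein's identity holds approximately for tangential fields.

For an unconstrained flow, a bound of this type is immediate, because the Fisher divergence is the rate at which $\KL(q_t\|\pi)$ decreases. For O-Gradient, $\KL(q_t\|\pi)$ tends to infinity, and the work in \cite{zlt} consists of estimating the terms responsible for this growth.

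We make those terms disappear by replacing $\pi$ with
\[
\mu=\frac{\pi\,e^{-C_0|g|}}{|\psi(g)|},
\]
where $C_0$ is the regularity constant of \cite{zlt}. The tangential part of the flow cannot distinguish $\mu$ from $\pi$, and the normal part can only decrease the entropy relative to $\mu$. This gives three results.
\begin{itemize}
\item We prove the full theorem of \cite{zlt}, with explicit constants and without its bound on $\|\nabla g\|$ (Theorem~\ref{thm:main}). The proof needs only the short computation in Lemma~\ref{lem:weight}.
\item If $g$ has a bounded density under $\pi$, the same inequality gives the rate $O(1/T)$ for general $\psi$, including $\beta=0$ (Theorem~\ref{thm:nolog}).
\item We pass from $F_\bot$ to expectations under the conditioned target by one Cauchy--Schwarz step in $L^2(\pi)$ (Proposition~\ref{pro:mean}). This recovers the corollary that accompanies the theorem in \cite{zlt}.
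\end{itemize}

\section{Related Work}

\paragraph{Convergence of O-Gradient}
The only earlier proof of the theorem that we know is the original one~\cite{zlt}. It first bounds the support of $q_t$ by an ODE comparison. It then differentiates $\KL(q_t\|\pi)$ and integrates the normal contribution by parts, which leaves two error terms, one involving $\psi'(g)$ and one involving $\psi(g)$. The support bound is used to derive a decay rate for each term, and these rates are integrated in time. We keep the entropy method, the scalar equation for $g(x_t)$ and the final Cauchy--Schwarz step of \cite{zlt}. Our dissipation inequality, however, has no error terms to compute, estimate or integrate.

\paragraph{Other Projection-Free Samplers}
Jeon, Muehlebach and Tao~\cite{jmt} prove exponential Wasserstein convergence for a closely related Langevin diffusion with linear $\psi$. They assume a compact manifold and a log-Sobolev inequality, and study the nearest-point projection of the process. Zhang, Yu, Cheng and Zhang~\cite{cfg} treat inequality constraints, where the particles become feasible in finite time. Neither result contains the Fisher divergence bound considered here, which requires no functional inequality and also applies to SVGD.

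\paragraph{Changes of Reference Measure}
The ideas behind $\mu$ are classical. Reweighting by a function of $g$ leaves the conditional laws given $g$ unchanged. This underlies adaptive biasing methods, and the entropy analysis in \cite{abf} features the quantity $-\calA_\pi n$ below under the name local mean force. The same invariance, with a Gaussian weight, is used in \cite{zlt} for the Stein characterization of conditioned measures. Dividing a density by a speed factor is the usual rule for time changes of a flow. Densities that are singular at an attractor and satisfy $\nabla\cdot(\mu v)>0$ are Rantzer's dual Lyapunov functions~\cite{rantzer}. Our contribution is to combine these ideas so that the unconstrained entropy argument \cite{liu17,korba} applies to O-Gradient.

\section{Preliminaries}

\paragraph{O-Gradient}
Let $\pi$ be a positive $C^1$ probability density on $\RR^d$ and let $g\in C^2(\RR^d)$. For a positive function $p$, not necessarily normalized, the score and the Stein operator are
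\[
s_p=\nabla\log p,\qquad \calA_p\phi=s_p^\top\phi+\nabla\cdot\phi=\frac{\nabla\cdot(p\phi)}{p}.
\]
Where $\nabla g\ne0$, put $n=\nabla g/\|\nabla g\|^2$ and $D=I-n\nabla g^\top$. Thus $n^\top\nabla g=1$, and $D$ is the orthogonal projection onto $\{\nabla g\}^\bot$.

Let $\calH$ be a Hilbert space of vector fields: $L^2_q$ for O-Langevin, or a reproducing kernel Hilbert space for O-SVGD. Define $R_q\in\calH$ and the orthogonal-space Fisher divergence by
\begin{equation}\label{eq:riesz}
\langle R_q,\phi\rangle_\calH=\E_q[(s_\pi-s_q)^\top D\phi]=\E_q[\calA_\pi(D\phi)],
\qquad F_\bot(q,\pi)=\|R_q\|_\calH^2 .
\end{equation}
The second equality is integration by parts. For $\calH=L^2_q$ we have $F_\bot(q,\pi)=\E_q\|D(s_q-s_\pi)\|^2$. In the kernel case, $R_q$ is the Riesz representer used in the proofs of \cite{zlt}.

Let $\psi\in C^1(\RR)$ be odd and positive on $(0,\infty)$. O-Gradient is the flow
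\begin{equation}\label{eq:flow}
\dot x_t=v_t(x_t),\qquad v_t=v_\sharp+v_{\bot,t},\qquad v_\sharp=-\psi(g)\,n,\qquad v_{\bot,t}=DR_{q_t},
\end{equation}
where $q_t$ is the density of $x_t$. Taking $\phi=R_{q_t}$ in \eqref{eq:riesz} gives
\begin{equation}\label{eq:diss}
\E_{q_t}[\calA_\pi v_{\bot,t}]=F_\bot(q_t,\pi).
\end{equation}
We write $M_t=\sup\{|g(x)|:x\in\operatorname{supp}q_t\}$ for the constraint violation.

\paragraph{Classical Solutions}
As in \cite{zlt}, the results concern a given classical solution of the mean-field flow. Near almost every trajectory, $\nabla g\neq0$, the density is positive and $C^1$ in $(t,x)$, the velocity is continuous and $C^1$ in $x$, and $\partial_tq_t=-\nabla\cdot(q_tv_t)$. The integration by parts in \eqref{eq:riesz} is taken to be valid for $R_{q_t}$ and for the test fields considered, and the expectation in \eqref{eq:diss} commutes with integration in time. The original proof relies on the same conventions (see Remark~\ref{rem:conv}).

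The continuity equation gives Liouville's formula $\frac{d}{dt}\log q_t(x_t)=-\nabla\cdot v_t(x_t)$. Hence, for any $p$ that is positive and $C^1$ near the trajectory,
\begin{equation}\label{eq:liouville}
\frac{d}{dt}\log\frac{p(x_t)}{q_t(x_t)}=\calA_pv_t(x_t).
\end{equation}
With $p=\pi$, the average of \eqref{eq:liouville} is the familiar formula for the dissipation of $\KL(q_t\|\pi)$ \cite{liuwang,liu17}.

\section{Main Method}

We are free to choose $p$ in \eqref{eq:liouville}. Section~\ref{sec:hyp} writes the hypotheses of \cite{zlt} in a form that suggests a choice, and Section~\ref{sec:weight} makes it.

\subsection{The Regularity Condition}\label{sec:hyp}

\begin{asm}\label{asm}
$M_0<\infty$, $\KL(q_0\|\pi)<\infty$, and $|\calA_\pi n|\le C_0$ on $\{|g|\le M_0,\ \nabla g\ne0\}$.
\end{asm}

The last condition is the smoothness hypothesis of \cite{zlt}, restricted to the region that the particles can visit, because
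\[
\|\nabla g\|^2\,\calA_\pi n=\nabla g^\top s_\pi+\Delta g-\frac{2\nabla g^\top\nabla^2g\,\nabla g}{\|\nabla g\|^2}.
\]
It says that motion along $n$ changes $\pi$-volume at an exponential rate of at most $C_0$.

\subsection{Reweighting the Target}\label{sec:weight}

The field $v_\sharp$ is $\pm n$ run at speed $|\psi(g)|$. We divide $\pi$ by this speed to cancel it, and multiply by $e^{-C_0|g|}$ to offset the change of volume.

\begin{lem}\label{lem:weight}
Under Assumption~\ref{asm}, let $\mu=\pi e^{-C_0|g|}/|\psi(g)|$. Wherever $0<|g|\le M_0$ and $v_t$ is $C^1$,
\[
\calA_\mu v_t\ \ge\ \calA_\pi v_{\bot,t}.
\]
\end{lem}

In view of \eqref{eq:diss} and \eqref{eq:liouville}, this is the pointwise form of the descent inequality
\[
\frac{d}{dt}\KL(q_t\|\mu)\le-F_\bot(q_t,\pi).
\]
The function $\mu$ is singular on $\calG_0$ and need not be integrable. This causes no difficulty, since we use the lemma along single trajectories, and these never reach $\calG_0$.

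\section{Theoretical Analysis}

We first relate $F_\bot$ to the conditioned target, and then state the convergence results. All proofs are in Appendix~\ref{app}. Proposition~\ref{pro:mean} is needed only for Corollary~\ref{cor}.

\subsection{Conditioned measure and Fisher divergence}

Let $\Pi_z$ be the conditional law of $x\sim\pi$ given $g(x)=z$, and put $h_f(z)=\E_{\Pi_z}[f]$. Following \cite{zlt}, we say that $\Pi_z$ satisfies a Poincar\'e inequality with constant $\kappa$ ($\kappa$-PI) if $\var_{\Pi_z}[u]\le\kappa\,\E_{\Pi_z}\|D\nabla u\|^2$ for all $u\in C^1(\RR^d)$. Testing only smooth $u$ is equivalent, by uniform approximation of $u$ and $\nabla u$.

\begin{pro}\label{pro:mean}
Let $q\in C^1(\RR^d)$ be a density supported in $\{|g|\le\delta\}$, and let $\Pi_z$ satisfy $\kappa$-PI for $|z|\le\delta$. Then every measurable $f$ with $|f|\le1$ satisfies
\[
|\E_q[f]-\E_{\Pi_0}[f]|\le2\sqrt{\kappa\,\E_q\|D(s_q-s_\pi)\|^2}+\sup_{|z|\le\delta}|h_f(z)-h_f(0)|.
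\]
\end{pro}

This bound appears in \cite{zlt} with $\sqrt8$ in place of $2$, and we follow that paper in applying the Poincar\'e inequality to the square root of a density ratio. We work with the ratio $q/\pi$ on $\RR^d$ throughout. This avoids the conditional laws of $q$, the lemma on their Radon--Nikodym derivatives, and the parameterization of level sets.

\subsection{Convergence of O-Gradient}

The next statement is the main theorem of \cite{zlt}, with explicit constants and with no upper bound assumed on $\|\nabla g\|$.

\begin{thm}\label{thm:main}
Let $\psi(z)=\alpha\sign(z)|z|^{1+\beta}$ with $\alpha>0$ and $\beta\in(0,1]$, and let Assumption~\ref{asm} hold. Then for every $T>0$ we have $M_T\le(\alpha\beta T)^{-1/\beta}$ and
\begin{equation}\label{eq:main}
\int_0^TF_\bot(q_t,\pi)\,dt\le\KL(q_0\|\pi)+C_0M_0+\Bigl(1+\frac1\beta\Bigr)\log\bigl(1+\alpha\beta M_0^\beta T\bigr).
\end{equation}
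In particular, $F_\bot(q_t,\pi)=O(\log T/T)$ at some $t\in[T/2,T]$. At this time, every $\phi\bot\nabla g$ with $\|\phi\|_\calH=1$ satisfies
\[
|\E_{q_t}[\calA_\pi\phi]|\le\sqrt{F_\bot(q_t,\pi)}=O\bigl(\sqrt{\log T/T}\bigr).
\]
\end{thm}

The proof of \eqref{eq:main} discards a term $-\KL(q_T\|\pi)$. If we keep this term, it cancels the logarithm under a mild condition on the law of $g$.

\begin{thm}\label{thm:nolog}
Let $\psi\in C^1(\RR)$ be odd and positive on $(0,\infty)$, and let Assumption~\ref{asm} hold. Suppose that the law of $g$ under $\pi$ has a density $\pi^g\le B$ on $[-M_0,M_0]$. Then
\begin{equation}\label{eq:nolog}
\int_0^\infty F_\bot(q_t,\pi)\,dt\le\KL(q_0\|\pi)+C_0M_0+\log(2BM_0).
\end{equation}
In particular, $F_\bot(q_t,\pi)=O(1/T)$ at some $t\in[T/2,T]$.
\end{thm}

The bound does not depend on $\psi$. It covers $\psi(z)=\alpha z$, the case $\beta=0$, which \cite{zlt} recommends in practice but excludes from its theorem. The condition on $\pi^g$ follows from either of the assumptions under which \cite{zlt} studies $\Pi_0$ (Remark~\ref{rem:bounded}), and equality can hold in \eqref{eq:nolog} (Remark~\ref{rem:sharp}). Together with Proposition~\ref{pro:mean}, the two theorems give convergence of expectations.

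\begin{cor}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $\calH=L^2_q$ and $q_t\in C^1(\RR^d)$, and let $\Pi_z$ satisfy $\kappa$-PI for all $z$ near $0$. If $f$ is bounded and $h_f$ is Lipschitz near $0$, then
\[
\inf_{t\le T}|\E_{q_t}[f]-\E_{\Pi_0}[f]|=O\bigl(\sqrt{\log T/T}\bigr).
\]
If $\pi^g$ is bounded on $[-M_0,M_0]$, the rate improves to $O(T^{-1/2})$ and $\beta=0$ is also allowed.
\end{cor}

\section{Conclusion and Limitations}

O-Gradient is a KL descent flow for a reweighted target. Its convergence theorem therefore follows from the unconstrained argument, and the logarithm in the rate is the change in the log-weight along a trajectory.

Like the original result, ours concern classical solutions in continuous time and in the mean-field limit. They do not address existence, discretization or finitely many particles, and they bound the Fisher divergence at a well-chosen time rather than at the final time. We do not know whether the logarithm in Theorem~\ref{thm:main} can be removed when $\pi^g$ is unbounded.

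\appendix
\section{Proofs}\label{app}

The first two proofs make up the whole proof of the main theorem.

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
The ratio $\mu/\pi$ is a function of $g$ and $v_{\bot,t}\bot\nabla g$, so $\calA_\mu v_{\bot,t}=\calA_\pi v_{\bot,t}$. In the normal part $\psi$ cancels: $\mu v_\sharp=-\sign(g)\,e^{-C_0|g|}\,\pi n$. Since $n^\top\nabla g=1$,
\[
\mu\,\calA_\mu v_\sharp=\nabla\cdot(\mu v_\sharp)=\pi e^{-C_0|g|}\bigl(C_0-\sign(g)\,\calA_\pi n\bigr)\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $z_t=g(x_t)$. Almost surely $z_0\ne0$, because the hypersurface $\{g=0,\nabla g\ne0\}$ is Lebesgue null. By \eqref{eq:flow} we have $\dot z_t=-\psi(z_t)$, so $z_t$ keeps its sign and $0<|z_t|\le M_0$. Lemma~\ref{lem:weight} and \eqref{eq:liouville} with $p=\mu$ give
\[
\int_0^T\calA_\pi v_{\bot,t}(x_t)\,dt\le\log\frac{\mu(x_T)}{q_T(x_T)}-\log\frac{\mu(x_0)}{q_0(x_0)}.
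\]
Insert the definition of $\mu$ and take expectations using \eqref{eq:diss}:
\begin{equation}\label{eq:key}
\int_0^TF_\bot(q_t,\pi)\,dt\le\KL(q_0\|\pi)+C_0M_0+\E\log\frac{\psi(z_0)}{\psi(z_T)}-\KL(q_T\|\pi).
\end{equation}
For the given $\psi$, the scalar equation has the solution $z_T=z_0(1+\alpha\beta|z_0|^\beta T)^{-1/\beta}$. Hence
\[
M_T\le(\alpha\beta T)^{-1/\beta},\qquad 1\le\frac{\psi(z_0)}{\psi(z_T)}\le(1+\alpha\beta M_0^\beta T)^{1+1/\beta}.
\]
Since $\KL(q_T\|\pi)\ge0$, \eqref{eq:main} follows. Choose $t\in[T/2,T]$ at which $F_\bot(q_t,\pi)$ is at most its average over that interval. If $\phi\bot\nabla g$, then $D\phi=\phi$, and \eqref{eq:riesz} gives $|\E_{q_t}[\calA_\pi\phi]|=|\langle R_{q_t},\phi\rangle_\calH|\le\sqrt{F_\bot(q_t,\pi)}\,\|\phi\|_\calH$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nolog}]
The derivation of \eqref{eq:key} did not use the formula for $\psi$. The map $z_0\mapsto z_T$ is an increasing $C^1$ diffeomorphism from $[-M_0,M_0]$ onto a subinterval $J$. Let $Z$ be its inverse. Differentiating $\int_z^{Z(z)}dy/\psi(y)=T$ at $z\ne0$ gives $Z'(z_T)=\psi(z_0)/\psi(z_T)$. By Jensen's inequality, the last two terms of \eqref{eq:key} therefore add up to
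\[
\E_{q_T}\log\frac{\pi\,Z'(g)}{q_T}\le\log\int_{\{g\in J\}}\pi\,Z'(g)\,dx=\log\int_J\pi^g(z)Z'(z)\,dz\le\log(2BM_0).
\]
Now let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:mean}]
Put $\tilde f=f-h_f(g)$ and $F=\E_q\|D(s_q-s_\pi)\|^2$. Since $|\E_q[h_f(g)]-h_f(0)|$ is at most the supremum in the statement, it suffices to show that $|\E_q\tilde f|\le2\sqrt{\kappa F}$.

For $\epsilon>0$, let $u=\sqrt{q/\pi+\epsilon}\in C^1(\RR^d)$ and $\bar u=\E_\pi[u\,|\,g]$. We have $|\tilde f|\le2$, $\E_\pi[\tilde f\,|\,g]=0$ and $\E_\pi\bar u^2\le\E_\pi u^2=1+\epsilon$. Hence
\[
|\E_q\tilde f|=|\E_\pi[\tilde f\,(u+\bar u)(u-\bar u)]|\le4\sqrt{1+\epsilon}\,\sqrt{\E_\pi(u-\bar u)^2}.
\]
Apply $\kappa$-PI on the levels $|z|\le\delta$. On all other levels $u$ is constant, so
\[
\E_\pi(u-\bar u)^2\le\kappa\,\E_\pi\|D\nabla u\|^2=\frac\kappa4\,\E_q\Bigl[\frac{q}{q+\epsilon\pi}\|D(s_q-s_\pi)\|^2\Bigr]\le\frac{\kappa F}{4}.
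\]
Let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Rescale so that $|f|\le1$, and take the time $t\in[T/2,T]$ given by Theorem~\ref{thm:main}, or by Theorem~\ref{thm:nolog} for the second claim. We have $M_t\le(\alpha\beta t)^{-1/\beta}$ if $\beta\in(0,1]$ and $M_t\le M_0e^{-\alpha t}$ if $\beta=0$. In both cases $M_t=O(1/T)$. For large $T$, Proposition~\ref{pro:mean} with $\delta=M_t$ bounds the error by $2\sqrt{\kappa F_\bot(q_t,\pi)}+O(1/T)$.
\end{proof}

\begin{remark}\label{rem:conv}
Exchanging expectation and time integration in \eqref{eq:diss} adds no hypothesis to those of \cite{zlt}. That paper starts from the identity $\KL(q_0\|\pi)-\KL(q_T\|\pi)=\int_0^T\E_{q_t}[\calA_\pi v_t]\,dt$. By \eqref{eq:liouville}, this identity is exactly the exchange for $\calA_\pi v_t(x_t)$. It is equivalent to the exchange for $\calA_\pi v_{\bot,t}(x_t)$, because the difference $\calA_\pi v_\sharp=-\psi'(g)-\psi(g)\calA_\pi n$ is bounded along the trajectories.
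\end{remark}

\begin{remark}\label{rem:bounded}
To characterize $\Pi_z$, \cite{zlt} assumes that $|\E_{\xi\sim\mathcal N(0,1)}[\pi^g(z+\eta\xi)]/\pi^g(z)-1|\le L\eta$ for all $z$ and all small $\eta>0$. The density of $\eta\xi$ is at most $1/\eta$. Fixing such an $\eta$ with $L\eta<1$ therefore gives $\pi^g\le1/(\eta(1-L\eta))$. Its version of Proposition~\ref{pro:mean} assumes $\pi^g\in C^1$, which also makes $\pi^g$ bounded on $[-M_0,M_0]$.
\end{remark}

\begin{remark}\label{rem:sharp}
Take $d=2$, let $g$ be the first coordinate, and let $\psi(z)=\alpha z$ and $\calH=L^2_q$. Let $\pi=\pi^g\otimes\mathcal N(0,1)$ with $\pi^g=B$ on $[-M_0,M_0]$, and let $q_0=\mathrm{Unif}[-M_0,M_0]\otimes\mathcal N(m,1)$. Then $C_0=0$ is admissible, and $q_t$ is a product whose second factor is $\mathcal N(me^{-t},1)$. Thus $F_\bot(q_t,\pi)=m^2e^{-2t}$, and both sides of \eqref{eq:nolog} equal $m^2/2$.
\end{remark}

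\end{document}
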